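# The price of incompleteness: minimax estimation in nonidentified linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best approximation to the solution of a linear equation $K\varphi=r$ when $K$ is estimated and may have a null space. Under polynomial source conditions and second-moment bounds on the estimation errors, we find the minimax risk, up to constants, for linear functionals and in the Hilbert space and supremum norms. In the functional linear IV regression, let $\beta$ and $\gamma$ be the source exponents of the best approximation and of the identified part of a functional. The minimax rate is $n^{-\frac12\min\{1,(\beta+\gamma)/(1+\beta)\}}$ under completeness and $n^{-\frac12\min\{1,(\beta+\gamma)/(1+\max(\beta,\gamma))\}}$ without it. Dropping completeness therefore slows estimation exactly when $\beta<\min(\gamma,1)$. For Hölder regressors and bounded instruments, we also find the minimax uniform rate, which answers a question of Babii and Florens. In the same regression, if $\beta,\gamma\ge1$, a combination of three Tikhonov estimators removes the chi-squared component of their limit theorem and is $\sqrt n$-normal.

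**Keywords:** completeness condition, minimax rates, estimated operator, functional IV regression, discrepancy principle.

**JEL Classifications:** C14, C26

## 1 Introduction

Many structural models reduce to an ill-posed equation

$$K\varphi=r,$$

in which both the operator $K$ and the function $r$ have to be estimated. The completeness condition says that $K$ is one-to-one. Without it, the data identify only the best approximation $\varphi_1$, the projection of $\varphi$ on the orthogonal complement of the null space $\mathcal N(K)$.

Babii and Florens (2024), henceforth BF, bound the risk of regularized estimators of $\varphi_1$ in the Hilbert space and supremum norms (their Theorems 3.1 and 3.2). They also show that linear functionals of the Tikhonov estimator can have a chi-squared limit at a rate slower than $\sqrt n$ (their Theorem 4.1). They prove no lower bounds. It is therefore unclear which losses are caused by the failure of completeness and which by the estimator or its analysis.

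This paper separates the two. The main result, Theorem 3.1, gives the minimax risk under the assumptions of BF for a scale of losses that contains the Hilbert space norm and the linear functionals. The rate is explicit in the two noise levels, the two source exponents, and the size of the component of the functional in $\mathcal N(K)$.

**Contribution and related literature.** First, we determine the cost of incompleteness. Rates for functionals of identified solutions are well studied; see Mathé and Pereverzev (2002) and Breunig and Johannes (2016). Bennett et al. (2023) show that, for an identified functional, a source condition on either the primal or the dual problem can support $\sqrt n$ inference. Graham and Rotnitzky (2026) study the local regularity of identified functionals, and Han, Lane, and Sokullu (2026) obtain minimax rates for complete but weak instruments. We allow the functional to have a component in the unknown null space. This adds terms to the minimax risk that, to our knowledge, are new. When the noise levels are known, a discrepancy rule attains the rate in probability without knowing whether completeness holds (Theorem 3.2).

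Second, we sharpen the uniform bound of BF and prove a matching lower bound (Theorem 3.3). For the functional IV regression with $s$-Hölder regressors on $[0,1]^d$, BF obtain the rate $n^{-\beta/(2\beta+4)}$ and ask for the minimax rate. We show that it is $n^{-(\beta+\theta)/(2\beta+4)}$ with $\theta=2s/(2s+d)$. Related optimality results concern other models or norms: Chen and Christensen (2018) and Meunier et al. (2024) treat the nonparametric IV regression, and Babii, Carrasco, and Tsafack (2024) treat Hilbert space losses with an exogenous regressor. Our upper bound in the Hilbert space norm itself is essentially classical; see Vainikko and Veretennikov (1986) and Plato and Vainikko (1990).

Third, for the functional IV regression with i.i.d. data, we expand Tikhonov functionals around their population values without source conditions or undersmoothing (Theorem 4.1). When $\beta,\gamma\ge1$, we use the expansion to cancel the chi-squared term (Theorem 4.2). The closest work is Shen et al. (2026). They develop debiased inference in the nonparametric IV model for functionals that may have a null component, and in that case they assume $\varphi_1\in\mathcal R(K^*)$. Their influence function is the analogue of ours. Our estimator needs no sample splitting, and Proposition 3.1 shows that no source condition with $\beta<1$ can replace their range condition if the $\sqrt n$ rate is to hold uniformly.

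Section 2 describes the model and the source of the slower rate. Section 3 gives the risk bounds and applies them to two regressions. Section 4 treats limit distributions, and Section 5 concludes. The Appendix contains the proofs.

## 2 Identification

Let $\mathcal E$ and $\mathcal H$ be separable, infinite-dimensional real Hilbert spaces, and let $K:\mathcal E\to\mathcal H$ be compact. Put $|K|=(K^*K)^{1/2}$. For $x\in\mathcal E$, write $x=x_0+x_1$ with $x_0\in\mathcal N(K)$ and $x_1\perp\mathcal N(K)$.

Given a known $\mu\in\mathcal E$, the target is

$$\langle\varphi_1,\mu\rangle=\langle\varphi_1,\mu_1\rangle .$$

It equals the structural quantity $\langle\varphi,\mu\rangle$ if $\varphi_0=0$ or $\mu_0=0$. Under completeness, $\mu_1=\mu$ is known. Otherwise $\mu_1$ depends on $K$, and the target is an inner product of two unknown best approximations.

**Example 2.1** (A tilted null space). *In $\mathbf R^2$, let $v_\pm=(1,\pm\sigma^\gamma)$ with $\sigma\le1$. Put $K_\pm\phi=\sigma\langle\phi,v_\pm\rangle$, $\varphi_\pm=\sigma^\beta v_\pm$, and $\mu=(0,1)$. The two models have the same $r$, and their operators differ by $2\sigma^{1+\gamma}$. The functional equals $\pm\sigma^{\beta+\gamma}$. An operator error of size $\eta=\sigma^{1+\gamma}$ thus forces an error $\eta^{(\beta+\gamma)/(1+\gamma)}$, even if $r$ is known.*

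## 3 Nonasymptotic Risk Bounds

We observe $\hat r\in\mathcal H$ and a bounded operator $\hat K$, and we put

$$e=\hat r-\hat K\varphi_1,\qquad \Delta=\hat K-K .$$

For $\tau>0$ and an integer $m\ge1$, let $\hat\varphi_\tau=\phi^{(m)}$, where $\phi^{(0)}=0$ and

$$\phi^{(j)}=\arg\min_\phi\ \|\hat K\phi-\hat r\|^2+\tau^2\|\phi-\phi^{(j-1)}\|^2 .$$

This is the iterated Tikhonov estimator with parameter $\alpha=\tau^2$. The case $m=1$ is ordinary Tikhonov regularization.

Throughout, $C$ is a fixed constant. The lower bounds require it to exceed a numerical constant. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $\beta,\gamma,m,C$ and, where they appear, $s$ and $d$.

### 3.1 Hilbert Space Risk and Linear Functionals

The first two assumptions are those of BF, whose $\delta_n$ and $\rho_{1n}$ are $\epsilon^2$ and $\eta^2$ up to constants.

**Assumption 3.1.** *For some $\beta>0$, $\varphi_1=|K|^\beta\psi$ and $\|\psi\|\vee\|\varphi_0\|\vee\|K\|\le C$.*

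**Assumption 3.2.** *$\mathbb E\|e\|^2\le\epsilon^2$ and $\mathbb E\|\Delta\|^2\le\eta^2$, where $\epsilon,\eta\in(0,1]$.*

A *model* consists of a pair $(\varphi,K)$ and a law of $(\hat r,\hat K)$. For $\gamma\ge0$ and $\kappa\in[0,1]$, consider the functionals

$$\mathcal M(K)=\{\mu\in\mathcal E:\ \mu_1=|K|^\gamma\chi,\ \|\chi\|\le C,\ \|\mu_0\|\le\kappa\}.$$

The source condition on $\mu_1$ is that of BF, whose exponent is our $\gamma/2$. Put

$$b=\beta\wedge1,\qquad c=\gamma\wedge1,\qquad \nu=\kappa\eta,$$

and define the rate

$$R=R(\epsilon,\eta,\kappa)=\epsilon^{\frac{\beta+c}{1+\beta}}+\epsilon^c\eta^{1-c}+\eta^{b+c}+\nu^{\frac{\gamma+b}{1+\gamma}}+\kappa^b\eta .$$

The corresponding tuning is

$$\tau_*=\tau_1\vee\tau_2\vee\eta,\qquad \tau_1=\epsilon^{\frac1{1+\beta}}\wedge\frac\epsilon\eta,\qquad \tau_2=\nu^{\frac1{1+\gamma}}\wedge\kappa .$$

**Theorem 3.1.** *Consider all models that satisfy Assumptions 3.1 and 3.2.*

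1. *If $2m\ge\beta+\gamma$, then in every such model*
$$\mathbb E\sup_{\mu\in\mathcal M(K)}|\langle\hat\varphi_{\tau_*}-\varphi_1,\mu\rangle|\lesssim R .$$
2. *For every unit vector $\mu$ and every estimator $\tilde\ell=\tilde\ell(\hat r,\hat K)$, there is such a model with $\mu\in\mathcal M(K)$, $\varphi_0=0$, and*
$$\mathbb E|\tilde\ell-\langle\varphi_1,\mu\rangle|\gtrsim R .$$
*If $\kappa=0$, the operator $K$ can be taken one-to-one.*
3. *If $2m\ge\beta$, then for every $\tau>0$*
$$\mathbb E\|\hat\varphi_\tau-\varphi_1\|^2\lesssim\frac{\epsilon^2}{\tau^2}+\eta^{2b}+\tau^{2\beta}.$$
*The minimax squared risk in the Hilbert space norm is of order $\epsilon^{2\beta/(1+\beta)}+\eta^{2b}$.*

The first three terms of $R$ are the minimax risk under completeness. The last two are the price of incompleteness.

For $\gamma=0$ and $\kappa=1$, the loss in part 1 is equivalent to the Hilbert space norm, and the last two terms do not change the order. This explains why the price cannot be seen in Theorem 3.1 of BF. Part 3 shows that their bound for $\beta\le2$ is sharp once $\alpha$ is optimized. For iterated Tikhonov regularization, it also removes the logarithm at $\beta=1$ from their Theorem A.1.

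### 3.2 Adaptation

The choice $\tau_*$ depends on $\beta$, $\gamma$, and $\kappa$. To avoid this, we add a second test to the discrepancy principle of Morozov (1966). Define

$$\hat\mu_\tau=\tau^{2m}(\tau^2I+\hat K^*\hat K)^{-m}\mu .$$

Let $\hat\tau$ be the first element of $1,\frac12,\frac14,\dots$ that satisfies at least one of

$$\text{(a) }\ \|\hat r-\hat K\hat\varphi_\tau\|\le2\epsilon,\qquad \text{(b) }\ \|\hat K\hat\mu_\tau\|\le4\eta\|\hat\mu_\tau\|,\qquad \text{(c) }\ \tau\le2m\eta .$$

Test (b) stops when the unresolved part of $\mu$ looks like an element of the null space.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, $\|\mu\|=1$, $\mu_1=|K|^\gamma\chi$ with $\|\chi\|\le C$, and $2m\ge\beta+\gamma+1$. Let $\epsilon,\eta\in(0,1]$. On the event $\{\|e\|\le\epsilon,\ \|\Delta\|\le\eta\}$,*

$$|\langle\hat\varphi_{\hat\tau}-\varphi_1,\mu\rangle|\lesssim R(\epsilon,\eta,\|\mu_0\|).$$

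Under Assumption 3.2, one can run the rule with $(L\epsilon,L\eta)$, where $1\le L\le1/(\epsilon\vee\eta)$. By Markov's inequality, the error is then $\lesssim L^2R(\epsilon,\eta,\|\mu_0\|)$ with probability at least $1-2/L^2$. The rule needs only the noise levels and an upper bound on $\beta+\gamma$.

### 3.3 $L_\infty$ Risk

Let $\mathcal E=L_2([0,1]^d)$, and suppose that $K^*$ and $\hat K^*$ map into the continuous functions. Write $\|K^*\|_{2,\infty}=\sup_{\|v\|\le1}\|K^*v\|_\infty$.

**Assumption 3.3.**

*(i) For some $\beta>0$, $\varphi_1=|K|^\beta K^*\psi$ and $\|\psi\|\vee\|\varphi_0\|\vee\|K^*\|_{2,\infty}\le C$.*

*(ii) $\mathbb E\|\Delta^*\|_{2,\infty}^2\le\eta_\infty^2$, where $\eta\le\eta_\infty\le1$.*

*(iii) For some $\theta\in[0,1]$ and a random variable $M$ with $\mathbb EM^2\le(C+1)^2$,*

$$\|\hat K^*v\|_\infty\le Mt^\theta\left(\|v\|+\|\hat K^*v\|/t\right),\qquad\forall v\in\mathcal H,\ t\in(0,1].$$

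Parts (i) and (ii) are the conditions of Theorem 3.2 of BF. The ordering $\eta\le\eta_\infty$ is no restriction, since $\|\Delta\|\le\|\Delta^*\|_{2,\infty}$. Part (iii) holds automatically for $\theta=0$, with $M=\|\hat K^*\|_{2,\infty}$. Smoothness of the range of $\hat K^*$ gives $\theta>0$.

**Theorem 3.3.** *Suppose that Assumptions 3.2 and 3.3 hold and $2m\ge\beta+1$. If $\theta=0$, then $2m\ge\beta$ suffices. For every $\tau\in(0,1]$,*

$$\mathbb E\|\hat\varphi_\tau-\varphi_1\|_\infty\lesssim\tau^\theta\left(\frac\epsilon{\tau^2}+\frac\eta\tau+\tau^\beta\right)+\eta_\infty .$$

*The minimax risk over all models satisfying these assumptions is of order*

$$\epsilon^{\frac{\beta+\theta}{\beta+2}}+\eta^{\frac{\beta+\theta}{\beta+1}}+\eta_\infty,$$

*and it is attained at $\tau=\epsilon^{1/(\beta+2)}\vee\eta^{1/(\beta+1)}$.*

For $\theta=0$, the bound replaces the term $\eta_\infty/\tau$ of BF by $\eta/\tau+\eta_\infty$. The error in the stronger operator norm is thus not amplified by the inversion. For $\theta>0$, the remaining terms gain the factor $\tau^\theta$.

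### 3.4 Applications

The lower bounds above range over all laws of $(\hat r,\hat K)$ allowed by the assumptions. We now prove lower bounds under i.i.d. sampling, for estimators that use the whole sample.

#### 3.4.1 Functional IV Regression

As in Florens and Van Bellegem (2015), let $(Y_i,Z_i,W_i)_{i=1}^n$ be i.i.d. copies of $(Y,Z,W)\in\mathbf R\times\mathcal E\times\mathcal H$ with

$$Y=\langle Z,\varphi\rangle+U,\qquad\mathbb E[UW]=0 .$$

Here $r=\mathbb E[YW]$ and $K\phi=\mathbb E[W\langle Z,\phi\rangle]$. We estimate both by sample means.

**Corollary 3.1.** *Fix a unit vector $\mu$. Consider all distributions that satisfy Assumption 3.1, $\mu\in\mathcal M(K)$, and $\mathbb E[(U^2+\|Z\|^2)\|W\|^2]\le C^2$. For large $n$, uniformly in $\kappa\in[0,1]$,*

$$\inf_{\tilde\ell}\sup\mathbb E|\tilde\ell-\langle\varphi_1,\mu\rangle|\asymp n^{-\frac{\beta+c}{2(1+\beta)}}+\left(\frac{\kappa^2}n\right)^{\frac{\gamma+b}{2(1+\gamma)}} .$$

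*If $\kappa=0$, the same holds over the distributions with one-to-one $K$.*

Taking $\kappa=0$ and $\kappa=1$ gives the two rates in the abstract. They differ exactly when $\beta<\gamma\wedge1$. The $\sqrt n$ rate requires $\gamma\ge1$ under completeness and $\beta\wedge\gamma\ge1$ without it. For example, at $\beta=1/2$ and $\gamma=1$, the rate deteriorates from $n^{-1/2}$ to $n^{-3/8}$.

For the uniform risk, let $\|\cdot\|_{C^s}$ be the Hölder norm of order $s>0$ on $[0,1]^d$, including the suprema of the function and its lower derivatives.

**Corollary 3.2.** *Consider all distributions that satisfy Assumption 3.3 (i), $\mathbb E\|UW\|^2\le C^2$, and $\|Z\|_{C^s}\vee\|W\|\le C$ almost surely. For all $\beta,s>0$ and large $n$,*

$$\inf_{\tilde\varphi}\sup\mathbb E\|\tilde\varphi-\varphi_1\|_\infty\asymp n^{-\frac{\beta+\theta}{2(\beta+2)}},\qquad\theta=\frac{2s}{2s+d}.$$

*The rate is attained with $2m\ge\beta+1$ and $\tau^2\asymp n^{-1/(\beta+2)}$.*

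In the lower bound, $W$ can be a random sign times the constant function. The result therefore holds on the class in Section 3.3.1 of BF, where $W$ is also Hölder and $s>d/2$. It answers the question posed there and improves their rate by a factor of at least $n^{1/(4\beta+8)}$.

#### 3.4.2 Nonparametric IV Regression

Let $Y=\varphi(Z)+U$ with $\mathbb E[U|W]=0$, where $Z$ and $W$ are uniform on $[0,1]$. Let $K$ be the conditional expectation operator. The slower rate appears here too.

**Proposition 3.1.** *Let $\mu(z)=\sqrt2\cos(2\pi z)$ and $\kappa=1$. Consider all distributions that satisfy Assumption 3.1, $\mu\in\mathcal M(K)$, $\mathbb E[U^2|W]\le C$, and $1/2\le f_{ZW}\le3/2$. For every estimator based on $n$ i.i.d. observations,*

$$\sup\mathbb E|\tilde\ell-\langle\varphi_1,\mu\rangle|\gtrsim n^{-\frac{\beta+\gamma}{2(1+\gamma)}} .$$

The proof uses only trigonometric polynomials of degree two, so further smoothness does not help. If $\beta<1$, no value of $\gamma$ restores the $\sqrt n$ rate. We do not claim a matching upper bound in this model.

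## 4 Linear Functionals

We return to the functional IV regression, now at a fixed distribution. Write $\hat\varphi(\alpha)=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r$ for the ordinary Tikhonov estimator.

**Assumption 4.1.** *The data are i.i.d. and $\mathbb E[(Y^2+\|Z\|^2)\|W\|^2]<\infty$.*

Define

$$\xi_\alpha=(\alpha I+KK^*)^{-1}r,\qquad q_\alpha=(\alpha I+KK^*)^{-1}K\mu,\qquad\varphi(\alpha)=K^*\xi_\alpha,$$

$$\zeta_\alpha=\langle W,q_\alpha\rangle\,(Y-\langle Z,\varphi(\alpha)\rangle)+\langle W,\xi_\alpha\rangle\,\langle Z,\mu-K^*q_\alpha\rangle .$$

Let $\Pi$ be the projection on $\mathcal N(K^*)$, and put $Q_n=n\langle\Pi e,\Delta\mu_0\rangle$. Let $(\Gamma_1,\Gamma_2)$ be centered Gaussian with the covariance of $\big((Y-\langle Z,\varphi_1\rangle)\Pi W,\ \langle Z,\mu_0\rangle\Pi W\big)$.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, $\alpha\to0$, and $n\alpha\to\infty$. For every $\mu\in\mathcal E$,*

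$$\langle\hat\varphi(\alpha)-\varphi(\alpha),\mu\rangle=\frac1n\sum_{i=1}^n(\zeta_{\alpha,i}-\mathbb E\zeta_\alpha)+\frac{Q_n+o_P(1)}{n\alpha},\qquad Q_n\xrightarrow{d}\langle\Gamma_1,\Gamma_2\rangle .$$

The Gaussian quadratic form $\langle\Gamma_1,\Gamma_2\rangle$ is the weighted chi-squared component found by BF. Their theorem requires source conditions on $\varphi_1$, $\mu_1$, and $W$, as well as $n\alpha^{1+b}\to0$. The last condition forces their normalizing sequence to be $o(\sqrt n)$, and it makes the second summand of $\zeta_\alpha$ negligible. Theorem 4.1 is centered at $\varphi(\alpha)$ and needs none of these conditions.

Suppose now that $\beta,\gamma\ge1$. Equivalently,

$$\varphi_1=K^*\xi,\qquad\mu_1=K^*q\qquad\text{for some }\xi,q\in\mathcal N(K^*)^\perp.\tag{4.1}$$

Put

$$\zeta=\langle W,q\rangle(Y-\langle Z,\varphi_1\rangle)+\langle W,\xi\rangle\langle Z,\mu_0\rangle,\qquad\Sigma=\mathbb E\zeta^2 .$$

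The second summand corresponds to the null-space term in the derivative of the generalized inverse; see Golub and Pereyra (1973).

The bias is now of order $\alpha$ and the chi-squared term is of order $1/(n\alpha)$. No choice of $\alpha$ makes both orders smaller than $n^{-1/2}$. Extrapolation in $\alpha$ is a classical way to remove bias; see Groetsch and King (1979). We extrapolate in $\alpha$ and $1/\alpha$ at once:

$$\check\varphi=5\hat\varphi(\alpha)-2\hat\varphi(\alpha/2)-2\hat\varphi(2\alpha).$$

Let $\hat\Sigma$ be the sample second moment of $\zeta_{\alpha'}$, computed with $(\hat r,\hat K)$ in place of $(r,K)$ and $\alpha'=n^{-1/4}$.

**Theorem 4.2.** *Suppose that Assumption 4.1 and (4.1) hold, and let $\alpha=\lambda n^{-1/2}$ for a fixed $\lambda>0$. Then*

$$\sqrt n\,\langle\hat\varphi(\alpha)-\varphi_1,\mu\rangle=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i-\lambda\langle\xi,q\rangle+\frac{Q_n}\lambda+o_P(1),$$

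*whereas*

$$\sqrt n\,\langle\check\varphi-\varphi_1,\mu\rangle\xrightarrow{d}N(0,\Sigma)\qquad\text{and}\qquad\hat\Sigma\xrightarrow{p}\Sigma .$$

If $\Sigma>0$, the usual Wald interval is thus asymptotically valid at each such distribution, whether or not completeness holds. By Corollary 3.1, neither exponent can be lowered below one if the $\sqrt n$ rate is to hold uniformly.

## 5 Conclusion

Under polynomial source conditions, the failure of completeness does not change the minimax order in the Hilbert space norm, but it can change it for linear functionals. In the functional IV regression, this happens exactly when $\beta<\gamma\wedge1$. When $\beta,\gamma\ge1$, the chi-squared component is a feature of the Tikhonov estimator and can be removed. We have not determined the minimax rates of the nonparametric IV regression, about which BF also ask, and we have not treated logarithmic source conditions.

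## References

Babii, A., M. Carrasco, and I. Tsafack (2024): "Functional partial least-squares: optimal rates and adaptation," arXiv:2402.11134.

Babii, A., and J.-P. Florens (2024): "Is completeness necessary? Estimation in nonidentified linear models," arXiv:1709.03473, version of March 7, 2024.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023): "Source condition double robust inference on functionals of inverse problems," arXiv:2307.13793.

Breunig, C., and J. Johannes (2016): "Adaptive estimation of functionals in nonparametric instrumental regression," *Econometric Theory*, 32(3), 612–654.

Chen, X., and T. M. Christensen (2018): "Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression," *Quantitative Economics*, 9(1), 39–84.

Florens, J.-P., and S. Van Bellegem (2015): "Instrumental variable estimation in functional linear models," *Journal of Econometrics*, 186(2), 465–476.

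Golub, G. H., and V. Pereyra (1973): "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM Journal on Numerical Analysis*, 10(2), 413–432.

Graham, E., and A. Rotnitzky (2026): "On local inference for functionals of ill-posed inverse problems," arXiv:2610.19350.

Groetsch, C. W., and J. T. King (1979): "Extrapolation and the method of regularization for generalized inverses," *Journal of Approximation Theory*, 25, 233–247.

Han, S., S. Lane, and S. Sokullu (2026): "Weak identification in nonparametric instrumental variables models," arXiv:2612.39251.

Mathé, P., and S. V. Pereverzev (2002): "Direct estimation of linear functionals from indirect noisy observations," *Journal of Complexity*, 18(2), 500–516.

Meunier, D., Z. Li, T. Christensen, and A. Gretton (2024): "Nonparametric instrumental regression via kernel methods is minimax optimal," arXiv:2411.19653.

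Morozov, V. A. (1966): "On the solution of functional equations by the method of regularization," *Soviet Mathematics Doklady*, 7, 414–417.

Plato, R., and G. Vainikko (1990): "On the regularization of projection methods for solving ill-posed problems," *Numerische Mathematik*, 57, 63–79.

Shen, Z., N. Kallus, D. Meunier, H. Zenati, A. Gretton, and A. Bibaut (2026): "Nonparametric instrumental variable analysis without structural equations: debiased inference on functionals of inverse problems with no solutions," arXiv:2604.24660.

Tsybakov, A. B. (2009): *Introduction to nonparametric estimation*. Springer.

Vainikko, G. M., and A. Yu. Veretennikov (1986): *Iteration procedures in ill-posed problems* (in Russian). Nauka.

# APPENDIX

## A.1 Spectral Regularization

Write $D=\|\Delta\|$ and

$$S=S_\tau=\tau(\tau^2I+\hat K^*\hat K)^{-1/2},\qquad G=G_\tau=\tau^{-2}\sum_{j=1}^mS^{2j}\hat K^* .$$

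Let $\tilde S$ be defined like $S$, with $\hat K\hat K^*$ in place of $\hat K^*\hat K$. Then $\hat\varphi_\tau=G\hat r$ and $\hat\mu_\tau=S^{2m}\mu$. The spectral theorem gives

$$\|S\|\le1,\quad\|\hat KS\|\le\tau,\quad\hat KS=\tilde S\hat K,\quad G\hat K=I-S^{2m},\quad\hat KG=I-\tilde S^{2m},\tag{A.1}$$

and hence

$$\|G^*x\|\le m\min\{\|Sx\|/\tau,\ \|\hat Kx\|/\tau^2\}.\tag{A.2}$$

The first lemma is a variant of the perturbation bounds of Vainikko and Veretennikov (1986).

**Lemma A.1.** *Let $x=|K|^p\psi$ with $p\ge0$ and $\|\psi\|\vee\|K\|\le C$. For all $\tau>0$,*

$$\|S^px\|\lesssim\tau^p+D^{p\wedge1},\qquad\|Sx\|\lesssim(\tau+D)^{p\wedge1}.$$

*Proof.* Since $\|KS\|\le\tau+D$, we have $K^*K\le(\tau+D)^2S^{-2}$. For $p\le1$, the map $t\mapsto t^p$ is operator monotone by the Löwner–Heinz theorem, so $\|S^p|K|^p\|\le(\tau+D)^p$. This proves the first bound for $p\le1$. Applied with the exponent $p\wedge1$, it proves the second bound for all $p$.

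Let $p>1$. If $D\ge1$, the first bound is trivial, so let $D<1$. Since $\|S^p|\hat K|^p\|\le\tau^p$, it suffices to show that $\||\hat K|^p-|K|^p\|\lesssim D$.

For $p=2$, this follows from $\hat K^*\hat K-K^*K=\hat K^*\Delta+\Delta^*K$. For $1<p<2$, the identity $\sigma^p=c_p\int_0^\infty t^{p-1}\sigma^2(t^2+\sigma^2)^{-1}dt$ gives

$$|\hat K|^p-|K|^p=c_p\int_0^\infty t^{p-1}F(t)\,dt,$$

$$F(t)=t^2(t^2I+\hat K^*\hat K)^{-1}(\hat K^*\Delta+\Delta^*K)(t^2I+K^*K)^{-1}.$$

We have $\|F(t)\|\le\min\{D/t,\ (2C+1)D/t^2\}$, so the integral is $\lesssim D$. For $p>2$, write $p=jp'$ with an integer $j$ and $p'\in(1,2]$, and telescope the difference of $j$-th powers. □

Define

$$A(\tau)=\tau^\beta+\eta,\qquad B(\tau)=\tau^\gamma+\eta,\qquad V(\tau)=\epsilon\tau^{c-1}+\nu\tau^{b-1}+\epsilon\nu\tau^{-2}.$$

When $\kappa=0$, all terms containing $\nu$ are read as zero.

**Lemma A.2.** *We have*

$$\epsilon\le\tau_1A(\tau_1)\le2\epsilon,\qquad\nu\le\tau_2B(\tau_2)\le2\nu,\tag{A.3}$$

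$$V(\tau_*)+A(\tau_*)B(\tau_*)\lesssim\epsilon\tau_1^{c-1}+\nu\tau_2^{b-1}+\eta^{b+c}\asymp R.\tag{A.4}$$

*Proof.* The inequalities (A.3) and the equivalence in (A.4) follow by substituting $\tau_1$ and $\tau_2$. By monotonicity, the first two terms of $V(\tau_*)$ are at most $\epsilon\tau_1^{c-1}$ and $\nu\tau_2^{b-1}$. By (A.3), the third is at most $A(\tau_*)B(\tau_*)$.

On $[\eta,1]$, we have $A(\tau)\le2\tau^b$ and $B(\tau)\le2\tau^c$. Combining this with (A.3), the product $A(\tau_*)B(\tau_*)$ is at most $4\epsilon\tau_1^{c-1}$, $4\nu\tau_2^{b-1}$, or $4\eta^{b+c}$, according to whether $\tau_*$ equals $\tau_1$, $\tau_2$, or $\eta$. □

## A.2 Proofs of Main Results

### Proof of Theorem 3.1

*Upper bounds.* By (A.1), $\hat\varphi_\tau-\varphi_1=Ge-S^{2m}\varphi_1$. Since $\varphi_1\perp\mu_0$,

$$-\langle S^{2m}\varphi_1,\mu_0\rangle=\langle\varphi_1,G\hat K\mu_0\rangle=\langle G^*\varphi_1,\Delta\mu_0\rangle .$$

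Therefore

$$\langle\hat\varphi_\tau-\varphi_1,\mu\rangle=\langle e,G^*\mu_1\rangle+\langle e,G^*\mu_0\rangle+\langle G^*\varphi_1,\Delta\mu_0\rangle-\langle S^{2m}\varphi_1,\mu_1\rangle.\tag{A.5}$$

By (A.2) and Lemma A.1, the first three terms are bounded in absolute value, uniformly over $\mathcal M(K)$, by a constant times

$$\frac{\|e\|(\tau+D)^c}\tau+\frac{\|e\|\kappa D}{\tau^2}+\frac{\kappa D(\tau+D)^b}\tau.\tag{A.6}$$

Since $2m\ge\beta+\gamma$, the last term satisfies

$$|\langle S^{2m}\varphi_1,\mu_1\rangle|\le\|S^\beta\varphi_1\|\,\|S^\gamma\mu_1\|\lesssim(\tau^\beta+D^b)(\tau^\gamma+D^c).\tag{A.7}$$

For $\tau\ge\eta$, the Cauchy–Schwarz and Jensen inequalities bound the expectations of (A.6) and (A.7) by constants times $V(\tau)$ and $A(\tau)B(\tau)$. Part 1 follows from Lemma A.2.

The upper bound in part 3 follows from $\|\hat\varphi_\tau-\varphi_1\|\le m\|e\|/\tau+\|S^\beta\varphi_1\|$ and Lemma A.1. The choice $\tau=\epsilon^{1/(1+\beta)}$ gives the stated order.

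*Lower bounds.* We construct pairs of models with the same nonrandom data $(\hat r,\hat K)$. In one model of each pair, any estimator errs by at least half the distance between the two targets.

The constructions are on $\mathbf R^3$, embedded in $\mathcal E$ and $\mathcal H$. On the orthogonal complements, all operators equal one fixed injective compact map of norm at most one. Each construction specifies a vector $\tilde\mu$ with $1\le\|\tilde\mu\|\le\sqrt5$, and we choose the embedding so that $\mu=\tilde\mu/\|\tilde\mu\|$.

Both constructions satisfy $\|e\|\le\epsilon$, $D\le3\eta$, and $\|\mu_0\|\le2\kappa$. This suffices, because replacing $(\eta,\kappa)$ by $(\eta/3,\kappa/2)$ reduces $R$ by a factor of at most 9.

*Construction 1: one-to-one operators.* Fix $\sigma\in(0,1]$. Let $K_\pm$ have the rows

$$(1,0,\eta),\qquad(0,1,\pm\eta),\qquad\sigma v_\pm,\qquad\text{where }v_\pm=(-\eta,\mp\eta,1).$$

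The vector $v_\pm$ is orthogonal to the first two rows. The singular values are at least 1 on the span of these rows, at least $\sigma$ on $v_\pm$, and at most $\sqrt3$. Hence, for $p\ge0$,

$$\||K_\pm|^{-p}x\|\le\|x\|+\sigma^{-p}|\langle x,v_\pm\rangle|.\tag{A.8}$$

Put $\hat\sigma=(\sigma-\eta)_+$ and $t=\min\{1,\epsilon/(\hat\sigma A(\sigma))\}$, with $t=1$ if $\hat\sigma=0$. Take

$$\varphi_\pm=t(0,1,\pm A(\sigma)),\quad\tilde\mu=(1,0,B(\sigma)),\quad\hat K=\operatorname{diag}(1,1,\hat\sigma),\quad\hat r=(0,t,0).$$

Then $\langle\varphi_\pm,v_\pm\rangle=\pm t\sigma^\beta$ and $\langle\tilde\mu,v_\pm\rangle=\sigma^\gamma$. By (A.8), both source conditions hold with radius 4. Moreover, $D\le\sqrt5\,\eta$ and $\|e\|=t\hat\sigma A(\sigma)\le\epsilon$.

Since $\langle\varphi_\pm,\tilde\mu\rangle=\pm tA(\sigma)B(\sigma)$, the risk is at least a constant times

$$\min\{A(\sigma),\epsilon/\hat\sigma\}\,B(\sigma).$$

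At $\sigma=\eta$, this is at least $\eta^{b+c}$. If $\gamma\le1$, then at $\sigma=\tau_1$ it is at least $\epsilon\tau_1^{\gamma-1}$ by (A.3). If $\gamma>1$, then at $\sigma=1$ it is at least $\epsilon$. We have obtained the terms $\eta^{b+c}$ and $\epsilon\tau_1^{c-1}$ in (A.4).

*Construction 2: a tilted null space.* Let $\kappa>0$ and $\sigma\in[\eta,1]$. Put

$$x=\min\{B(\sigma),\nu/\sigma\},\qquad t=x/\kappa,\qquad a=x\wedge\eta .$$

Then $t\le\eta/\sigma\le1$, $a\le\kappa$, and $0\le x-a\le\sigma^\gamma$. Let $K_\pm$ have the rows $u_\pm$, $\sigma v_\pm$, and $0$, where

$$u_\pm=(1,\pm a,0),\qquad v_\pm=(\mp a,1,\pm t)$$

are orthogonal. Take

$$\varphi_\pm=\sigma^\beta(v_\pm\pm au_\pm)=\sigma^\beta(0,1+a^2,\pm t),\qquad\tilde\mu=(1,0,\kappa),$$

$$\hat K=\operatorname{diag}(1,\sigma,0),\qquad\hat r=(0,\sigma^{\beta+1}(1+a^2),0).$$

Then $e=0$ and $D\le\sqrt3\,\eta$. The vector $\varphi_\pm$ lies in the row space, where the singular values are at least $\sigma$. Its source condition therefore holds with radius $\sqrt5$.

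The bound (A.8) holds on the row space, and $|\langle\tilde\mu,v_\pm\rangle|=x-a\le\sigma^\gamma$. The source condition on $\tilde\mu_1$ therefore holds with radius 3. Also, $\|\tilde\mu_0\|\le\|\tilde\mu-u_\pm\|\le\sqrt2\,\kappa$.

Since $\langle\varphi_\pm,\tilde\mu\rangle=\pm\sigma^\beta x$, the risk is at least a constant times

$$\sigma^\beta\min\{B(\sigma),\nu/\sigma\}.$$

There are three cases.

- If $\beta>1$, the choice $\sigma=1$ gives $\nu$.
- If $\beta\le1$ and $\tau_2\ge\eta$, the choice $\sigma=\tau_2$ gives $\nu\tau_2^{\beta-1}$ by (A.3).
- If $\beta\le1$ and $\tau_2<\eta$, then $\nu\tau_2^{\beta-1}\le\tau_2^\beta B(\tau_2)\le2\eta^{b+c}$, which Construction 1 already covers.

This yields the term $\nu\tau_2^{b-1}$ in (A.4) and proves part 2. For the lower bound in part 3, apply part 2 with $\gamma=\kappa=0$ to $\tilde\ell=\langle\tilde\varphi,\mu\rangle$ and use Jensen's inequality. □

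### Proof of Theorem 3.2

Put $\kappa=\|\mu_0\|$ and work on the stated event. By the definition of the rule, $\hat\tau\ge\eta$.

*Step 1: $\hat\tau\gtrsim\tau_*$.* This is clear if $\hat\tau=1$. Otherwise (a), (b), and (c) all fail at $t=2\hat\tau$. By (A.1),

$$\hat r-\hat K\hat\varphi_t=\tilde S_t^{2m}e+\hat KS_t^{2m}\varphi_1.\tag{A.9}$$

The failure of (a) and Lemma A.1 thus give $\epsilon\le t\|S_t^{2m-1}\varphi_1\|\lesssim tA(t)$.

The failure of (c) gives

$$\|S_t^{2m}\mu_0\|\ge\kappa-\|G_t\hat K\mu_0\|\ge\kappa-m\nu/t\ge\kappa/2 .$$

The failure of (b) then gives

$$\nu+t\|S_t^{2m-1}\mu_1\|\ge\|\hat K\hat\mu_t\|>4\eta\|\hat\mu_t\|\ge2\nu-4\eta\|S_t^{2m}\mu_1\| .$$

Hence $\nu\lesssim tB(t)$. Since $A$ and $B$ are nondecreasing, (A.3) implies $\tau_1\vee\tau_2\lesssim t$.

It follows that (A.6) at $\hat\tau$ is $\lesssim V(\hat\tau)\lesssim V(\tau_*)\lesssim R$.

*Step 2: the last term of (A.5).* Put $f=S_{\hat\tau}^{2m}\varphi_1$ and $g=S_{\hat\tau}^{2m}\mu_1$. We must bound $T=\langle f,\mu_1\rangle=\langle g,\varphi_1\rangle$. If (c) holds at $\hat\tau$, then (A.7) gives $|T|\lesssim\eta^{b+c}$.

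In the other cases, we insert $I=S_*^{2m}+G_*\hat K$, where the star denotes evaluation at $\tau_*$. The operators $S_\tau$ are commuting contractions, so the part involving $S_*^{2m}$ is $\lesssim A(\tau_*)B(\tau_*)\lesssim R$, as in (A.7). The remaining part equals both $\langle\hat Kf,G_*^*\mu_1\rangle$ and $\langle\hat Kg,G_*^*\varphi_1\rangle$. By (A.2) and Lemma A.1,

$$|T|\lesssim R+\min\{\|\hat Kf\|\,\tau_*^{c-1},\ \|\hat Kg\|\,\tau_*^{b-1}\}.$$

If (a) holds, then (A.9) at $\hat\tau$ gives $\|\hat Kf\|\le3\epsilon$. Hence $|T|\lesssim R$.

If (b) holds, then $g=\hat\mu_{\hat\tau}-S_{\hat\tau}^{2m}\mu_0$ satisfies $\|\hat Kg\|\le5\nu+4\eta\|g\|$. At $t_0=8m\eta$, the identity $I=S_{t_0}^{2m}+G_{t_0}\hat K$ gives

$$\|g\|\le\|S_{t_0}\mu_1\|+\frac{\|\hat Kg\|}{8\eta},\qquad\|S_{t_0}\mu_1\|\lesssim\eta^c .$$

Therefore $\|\hat Kg\|\lesssim\nu+\eta^{1+c}$. Since $\tau_*\ge\eta$, we have $(\nu+\eta^{1+c})\tau_*^{b-1}\le V(\tau_*)+\eta^{b+c}\lesssim R$. □

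### Proof of Theorem 3.3

*Upper bound.* Write $\varphi_1=K^*w$ with $w=|K^*|^\beta\psi$, and put $H=\tau^{-2}\sum_{j=1}^m\tilde S^{2j}$. Then $\hat\varphi_\tau=\hat K^*H\hat r$ and $\hat r=e+\hat K\hat K^*w-\hat K\Delta^*w$. Hence

$$\hat\varphi_\tau-\varphi_1=\hat K^*v+\Delta^*w,\qquad v=He-H\hat K\Delta^*w-\tilde S^{2m}w .$$

We have $\|\tilde S^{-1}H\|\le m/\tau^2$ and $\|\tilde S^{-1}H\hat K\|\le m/\tau$. Lemma A.1 applied to the adjoints gives

$$\|\tilde S^{2m-1}w\|\lesssim\tau^\beta+D^b\lesssim\tau^\beta+D/\tau .$$

Consequently,

$$\left(\|v\|^2+\|\hat K^*v\|^2/\tau^2\right)^{1/2}=\|\tilde S^{-1}v\|\lesssim\|e\|/\tau^2+D/\tau+\tau^\beta .$$

Apply Assumption 3.3 (iii) with $t=\tau$, take expectations, and use the Cauchy–Schwarz inequality. Since $\mathbb E\|\Delta^*w\|_\infty\lesssim\eta_\infty$, the bound follows.

If $\theta=0$, use $\|\hat K^*v\|_\infty\le\|\hat K^*\|_{2,\infty}\|v\|$ instead. The bound on $\|v\|$ needs only $2m\ge\beta$.

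*Lower bound.* Choose continuous functions $u,f,g$ with disjoint supports such that

$$\|u\|=\|f\|=\|g\|_\infty=1,\qquad\|u\|_\infty\vee\|f\|_\infty\le2 .$$

The number $\omega=\|g\|$ can be made as small as we like. Let $y_1,y_2\in\mathcal H$ be orthonormal. All adjoints below vanish on $\{y_1,y_2\}^\perp$.

For $\sigma\in(0,1]$, put $k=\sigma f+\sigma^\theta g$, $\hat K^*y_1=u$, and $\hat K^*y_2=k$. Since $\sigma^\theta\le t^\theta(1+\sigma/t)$, Assumption 3.3 (iii) holds with $M=5$.

We give three pairs of models with common data. In each, $\varphi_\pm=K_\pm^*w_\pm$ and $K_\pm K_\pm^*$ is diagonal in $(y_1,y_2)$. Its entries are at least 1 and $\sigma^2$ in the first two pairs, and its only nonzero entry is at least 1 in the third. This verifies the source condition.

(i) Let $\sigma^{\beta+2}=\epsilon/2$, $K_\pm=\hat K$, $w_\pm=\pm\sigma^\beta y_2$, and $\hat r=0$. If $\omega\le\sigma$, then $\|e\|=\sigma^\beta\|k\|^2\le\epsilon$. The targets are at least $2\sigma^{\beta+\theta}$ apart.

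(ii) Let $\sigma^{\beta+1}=a=\eta/2$ and

$$K_\pm^*y_1=u\pm af,\qquad K_\pm^*y_2=k\mp\sigma au,\qquad w_\pm=y_1\mp\sigma^\beta y_2 .$$

The two images are orthogonal, and $D\le\|\Delta^*\|_{2,\infty}\le\eta$. Direct computation gives $\varphi_\pm=(1+a^2)u\mp\sigma^{\beta+\theta}g$. With $\hat r=(1+a^2)y_1$, we have $\|e\|\le\omega^2\le\epsilon$ for small $\omega$. The targets are $2\sigma^{\beta+\theta}$ apart.

(iii) Redefine $\hat K^*y_2=0$. Let $K_\pm^*y_2=0$, $K_\pm^*y_1=u\pm\eta_\infty g$, and $w_\pm=\hat r=y_1$. Then $e=0$ and $\|\Delta^*\|_{2,\infty}=\eta_\infty$. Also, $D\le\omega\le\eta$ for small $\omega$. The targets are $2\eta_\infty$ apart.

The three pairs give the three terms of the rate. □

### Proofs for Section 3.4

We use the following two-point bound; see Tsybakov (2009), Theorem 2.2. If two sample distributions have Kullback–Leibler divergence at most $L$ and their targets are $2\rho$ apart, then every estimator has risk at least $\rho\exp(-L)/4$ under one of them.

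*Proof of Corollary 3.1.* The residual $e$ is the mean of the centered variables $(U_i+\langle Z_i,\varphi_0\rangle)W_i$, and $\mathbb ED^2\le\mathbb E[\|Z\|^2\|W\|^2]/n$. Assumption 3.2 therefore holds with $\epsilon=\eta\asymp n^{-1/2}$.

When $\epsilon=\eta$, the terms $\epsilon^c\eta^{1-c}$, $\eta^{b+c}$, and $\kappa^b\eta$ are at most the first term of $R$. Theorem 3.1 thus gives the upper bound.

For the lower bound, take the pairs $(\varphi_\pm,K_\pm)$ of Constructions 1 and 2 with $\epsilon=\eta=n^{-1/2}$ and with $\kappa/2$ in place of $\kappa$. Put $r_\pm=K_\pm\varphi_\pm$. Since each pair shares its data, $\|K_+-K_-\|+\|r_+-r_-\|\lesssim n^{-1/2}$.

Let $W,N\in\mathbf R^3$ and $N'\in\mathbf R$ be independent standard Gaussian, and set

$$Z=K_\pm^*W+N,\qquad Y=\langle r_\pm,W\rangle+N' .$$

The cross-covariance operator is $K_\pm$, and $\mathbb E[(Y-\langle Z,\varphi_\pm\rangle)W]=0$. On the orthogonal complements of $\mathbf R^3$, add to $Z$ and $W$ the same independent Gaussian coordinates with variances $4^{-j}$. This makes the operator injective there. All required moments are bounded by a numerical constant.

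The divergence between the two samples is

$$\frac n2\left(\|K_+-K_-\|_{\mathrm{HS}}^2+\|r_+-r_-\|^2\right)\lesssim1 .$$

The two-point bound completes the proof. □

*Proof of Corollary 3.2.* As above, we may take $\epsilon=\eta\asymp n^{-1/2}$. The process

$$X(z)=n^{-1/2}\sum_{i=1}^n\big(Z_i(z)W_i-\mathbb E[Z(z)W]\big)$$

satisfies $\sup_z\|X(z)\|=\sqrt n\,\|\Delta^*\|_{2,\infty}$. For every fixed $p\ge2$, the Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E\|X(z)\|^p\lesssim1$ and $\mathbb E\|X(z)-X(z')\|^p\lesssim|z-z'|^{p(s\wedge1)}$. Kolmogorov's continuity theorem with $p(s\wedge1)>d$ then gives $\eta_\infty\asymp n^{-1/2}$.

Next, approximate a function $\phi$ by its Taylor polynomial on a cube of side $h\le1$. The equivalence of norms on polynomials of bounded degree gives

$$\|\phi\|_\infty\lesssim h^{-d/2}\|\phi\|+h^s\|\phi\|_{C^s}.$$

Take $\phi=\hat K^*v$, for which $\|\phi\|_{C^s}\le C^2\|v\|$, and take $h^{s+d/2}=t$. This verifies Assumption 3.3 (iii) with $\theta=2s/(2s+d)$, after enlarging $C$. Theorem 3.3 gives the upper bound.

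For the lower bound, fix a smooth $k_0\ne0$ supported in $(0,1)^d$ with $\|k_0\|_{C^s}\le1$. Put

$$k(z)=h^sk_0(z/h),\qquad h^{s+d/2}=n^{-1/(2\beta+4)},\qquad\sigma=\|k\|=h^{s+d/2}\|k_0\| .$$

Let $\varsigma$ be a random sign and $y\in\mathcal H$ a unit vector. Set $Z=\varsigma k$ and $W=\varsigma y$, and let $U$ be an independent standard Gaussian variable. Then $K\phi=\langle k,\phi\rangle y$, and $\varphi_\pm=\pm\sigma^\beta k=|K|^\beta K^*(\pm y)$ belongs to the class.

The divergence is $2n\sigma^{2\beta+4}\le2$, and $\|\varphi_+-\varphi_-\|_\infty\asymp\sigma^\beta h^s\asymp\sigma^{\beta+\theta}$. The two-point bound applies. □

*Proof of Proposition 3.1.* Let $\phi_j(z)=\sqrt2\cos(j\pi z)$, so that $\mu=\phi_2$. Put

$$\sigma=\tfrac18n^{-1/(2+2\gamma)},\qquad t=\sigma^\gamma,\qquad v_\pm=\phi_1\pm t\phi_2 .$$

Take $f_\pm(z,w)=1+\sigma v_\pm(z)\phi_1(w)$ and $\varphi_\pm=\sigma^\beta v_\pm$. The densities lie in $[1/2,3/2]$ and have uniform marginals. The function $v_\pm$ is a singular function with singular value at least $\sigma$, and $\mu_1=\pm tv_\pm/(1+t^2)$. Both source conditions therefore hold with radius $\sqrt2$.

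In both models, $\mathbb E[\varphi_\pm(Z)|W]=\sigma^{\beta+1}(1+t^2)\phi_1(W)$. Let $Y$ equal this function plus an independent standard Gaussian variable. Then $\mathbb E[U|W]=0$ and $\mathbb E[U^2|W]\le9$.

The divergence is at most $n\int(f_+-f_-)^2/f_-\le8n\sigma^2t^2\le8$. The targets are $\pm\sigma^{\beta+\gamma}$, and the two-point bound applies. □

### Proof of Theorem 4.1

Put $\tau=\sqrt\alpha$. On $\mathcal E\times\mathcal H$, define the skew-adjoint operator $J(x,y)=(-K^*y,Kx)$, and let $T=\tau(\tau I+J)^{-1}$. Then $\|T\|\le1$, $T=I$ on $\mathcal N(J)$, and $\|TJ\|\le2\tau$. The same holds for $T^*$. Hence $T$ and $T^*$ converge strongly, as $\tau\to0$, to the projection on $\mathcal N(J)=\mathcal N(K)\times\mathcal N(K^*)$.

Write $\bar\mu=(\mu,0)$. Direct substitution shows that

$$x_\alpha:=(\tau I+J)^{-1}(0,r)=(\varphi(\alpha),\tau\xi_\alpha),\qquad T^*\bar\mu=(\mu-K^*q_\alpha,\tau q_\alpha).\tag{A.10}$$

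Since $(0,r)=J(\varphi_1,0)$, we have $x_\alpha=(I-T)(\varphi_1,0)\to(\varphi_1,0)$. Also, $T^*\bar\mu\to(\mu_0,0)$.

Let hats denote the sample versions, and put $\Lambda=\hat J-J$. Then $\|\Lambda\|=D=O_P(n^{-1/2})$ and $\hat x_\alpha-x_\alpha=\hat Tv/\tau$, where

$$v=(0,\hat r-r)-\Lambda x_\alpha=\big(\tau\Delta^*\xi_\alpha,\ \hat r-r-\Delta\varphi(\alpha)\big)=(0,e)+o_P(n^{-1/2}).$$

Applying the resolvent identity twice gives

$$\langle\hat\varphi(\alpha)-\varphi(\alpha),\mu\rangle=\frac{\langle v,T^*\bar\mu\rangle}\tau-\frac{\langle\Lambda Tv,T^*\bar\mu\rangle}{\tau^2}+\frac{\langle\Lambda\hat T\Lambda Tv,T^*\bar\mu\rangle}{\tau^3}.$$

By (A.10), the first term equals

$$\langle\xi_\alpha,\Delta(\mu-K^*q_\alpha)\rangle+\langle\hat r-r-\Delta\varphi(\alpha),q_\alpha\rangle=\frac1n\sum_{i=1}^n(\zeta_{\alpha,i}-\mathbb E\zeta_\alpha).$$

The third term is $O_P((n\alpha)^{-3/2})=o_P(1/(n\alpha))$.

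For the second term, note that $\sqrt n\,e$ is tight by the central limit theorem in Hilbert space. Strong convergence of contractions is uniform on compact sets, so $\sqrt n\,Tv=(0,\sqrt n\,\Pi e)+o_P(1)$. Since $\Lambda(0,\Pi e)=(-\Delta^*\Pi e,0)$, the second term equals $(Q_n+o_P(1))/(n\alpha)$.

Finally, $\sqrt n\,(\Pi e,\Pi\Delta\mu_0)\xrightarrow{d}(\Gamma_1,\Gamma_2)$ by the same central limit theorem. This gives the limit of $Q_n$. □

### Proof of Theorem 4.2

Under (4.1), $\xi_\alpha=(\alpha I+KK^*)^{-1}KK^*\xi\to\xi$, and likewise $q_\alpha\to q$. Therefore

$$|\zeta_\alpha-\zeta|\le o(1)\,(|Y|+\|Z\|)\|W\| .$$

Since $\mathbb E\zeta=0$, we get $n^{-1/2}\sum_i(\zeta_{\alpha,i}-\mathbb E\zeta_\alpha)=n^{-1/2}\sum_i\zeta_i+o_P(1)$. The bias is

$$\langle\varphi(\alpha)-\varphi_1,\mu\rangle=-\alpha\langle\xi,q_\alpha\rangle=-\alpha\langle\xi,q\rangle+o(\alpha).$$

Theorem 4.1 now gives the first expansion.

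Apply this expansion at $\lambda$, $\lambda/2$, and $2\lambda$. The variable $Q_n$ does not depend on $\lambda$, and

$$5-2-2=1,\qquad5\lambda-2\cdot\frac\lambda2-2\cdot2\lambda=0,\qquad\frac5\lambda-2\cdot\frac2\lambda-2\cdot\frac1{2\lambda}=0 .$$

Hence $\sqrt n\,\langle\check\varphi-\varphi_1,\mu\rangle=n^{-1/2}\sum_i\zeta_i+o_P(1)$, and the central limit theorem applies.

For the variance, use (A.10) at $\tau=\sqrt{\alpha'}$. The bounds $\|\hat x_{\alpha'}-x_{\alpha'}\|\le\|v\|/\tau$ and $\|\hat T-T\|\le D/\tau$ give

$$\|\hat\xi_{\alpha'}-\xi_{\alpha'}\|+\|\hat q_{\alpha'}-q_{\alpha'}\|\le\frac{\|v\|+D\|\mu\|}{\alpha'}=O_P(n^{-1/4}).$$

The estimated values of $\zeta_{\alpha',i}$ thus differ from $\zeta_i$ by at most $o_P(1)(|Y_i|+\|Z_i\|)\|W_i\|$, where the $o_P(1)$ factor does not depend on $i$. The law of large numbers gives $\hat\Sigma\xrightarrow{p}\Sigma$. □
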